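# Bayesian estimate of the degree of a polynomial given nearly exact data: the Runge phenomenon and its remedy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial regressions are often applied to accurate samples of a curve that is not a polynomial. We determine which degree the Bayesian evidence selects in this case, and whether the fitted curve converges. The $N$ data are exact, or have exponentially small Gaussian errors. The true curve is analytic and not entire, with isolated complex singularities, and the models have at most $\theta N$ coefficients, where $3/5\le\theta<1$. With exact data and equiprobable models, the selected degree is asymptotically $N/2$ at Chebyshev points and at least $N/2$ at equispaced points. We obtain the exponential rate of the error whenever the limiting fraction is unique. For exact equispaced samples of $1/(1+25x^2)$, both the most probable polynomial and the model average diverge, although both converge if suitable noise is added. At equispaced points, a prior proportional to $\exp(-\gamma l^2)$ on the number $l$ of coefficients makes the most probable polynomial converge for every curve in the class if and only if $\gamma\ge1/2$.

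## 1. Introduction

When a calibration curve is represented by a polynomial, the degree must be inferred from the data. Developing an idea of Gull [1], Mana, Giuliano Albo and Lago [2] calculated the evidence of each degree in closed form. They showed that it identifies a true polynomial as the noise vanishes. They also applied it to the speed of sound in acetone, which there is no reason to regard as a polynomial. This raises a question: if the noise vanishes and no model is true, which degree is selected, and is the selected curve a good one?

The prior in [2] is a mixture of $g$-priors [3]. For such mixtures, Taylor-Rodriguez and Ghosh [4] proved a predictive optimality result when the largest degree is $o(N)$. Recent studies of Bayesian polynomial selection include [5, 6]. In approximation theory, Boyd and Xu [7] studied the Runge divergence of equispaced least squares when the ratio of degree to sample size is prescribed. The underlying instability is quantified in [8, 9, 10] and illustrated in [11]. We know of no analysis of this divergence when the evidence chooses the degree.

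Such an analysis needs more than the usual upper bounds, because one abnormally small residual would capture all the probability. We therefore prove exact exponential rates for the residuals and for the uniform error, when the singularities are isolated. From these we obtain the selected degree (theorem 1), the error of the fitted curve (theorem 2), and the weakest Gaussian prior on the degree that ensures convergence (theorem 3). Runge's function is then worked out as an example (theorem 4).

## 2. Problem statement

The data $\mathbf y=[y_1,\dots,y_N]^{\rm T}$ are
$$
y_n=f(x_n)+\sigma_0\xi_n,\qquad \sigma_0=e^{-\kappa N},\qquad 0<\kappa\le\infty, \tag{1}
$$
where the $\xi_n$ are independent standard Gaussian variables and $\kappa=\infty$ means exact data. The sampling points are either *equispaced*, $x_n=-1+2(n-1)/(N-1)$, or *Chebyshev*, $x_n=\cos[(2n-1)\pi/(2N)]$.

The function $f$ is real and analytic on $[-1,1]$. Let $D$ be its Mittag-Leffler star, that is, the set of $z\in\mathbb C$ such that $f$ continues analytically along $[0,z]$. It is a simply connected domain containing $[-1,1]$, on which $f$ is single valued. A *vertex* is a point $\zeta\notin D$ with $[0,\zeta)\subset D$.

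We call $f$ *admissible* if it is not entire and, at each vertex $\zeta$, the branch reached along $[0,\zeta)$ continues along every path in some punctured disc centred at $\zeta$. Poles, isolated essential singularities, and algebraic or logarithmic branch points are allowed. Examples are $1/(1+25x^2)$, $\tanh(5x)$, $\sqrt{2-x}$ and $\ln(1+x^2)$. Throughout, $f$ is fixed and admissible.

The $l$-th model consists of the polynomials of degree less than $l$. Its pre-data probability is
$$
\pi(l)\propto e^{-\gamma l^2},\qquad 1\le l\le\theta N, \tag{2}
$$
where $\gamma\ge0$ and $3/5\le\theta<1$ are fixed. The choice of [2] is $\gamma=0$. The restriction $\theta<1$ excludes accidental exact fits. For instance, if $f$ and $N$ are both even, exact data are fitted exactly by $N-1$ coefficients.

We write $\langle u,v\rangle=N^{-1}\sum_n u(x_n)v(x_n)$, and $\|u\|$ for the root mean square of $|u(x_n)|$. The maximum norm on $[-1,1]$ is $\|u\|_\infty$. In model $l$, the least-squares polynomials of the data and of the exact values are $\hat y_l$ and $f_l$, respectively. The problem is to find, as $N\to\infty$, a most probable model $\hat l$ and the error of the *most probable polynomial* $\hat y_{\hat l}$.

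## 3. Bayesian inferences

In [2], the data are modelled as $\mathbf y=W\mathbf a+\boldsymbol\epsilon$, where $W$ is the $N\times l$ design matrix and the Gaussian errors have unknown variance $\sigma^2$. The coefficients have a centred Gaussian prior with covariance $(\beta^2-\sigma^2)(W^{\rm T}W)^{-1}$. The scales have density $1/(\sigma\beta)$ on $\beta>\sigma>0$.

Let $d_l=\|y-\hat y_l\|/\|y\|$ be the relative residual. Integrating the likelihood over $\mathbf a$ gives
$$
\frac{1}{(2\pi)^{N/2}\sigma^{N-l}\beta^{l}}\exp\left[-\frac{|\mathbf y|^2}{2}\left(\frac{d_l^2}{\sigma^2}+\frac{1-d_l^2}{\beta^2}\right)\right].
$$
Putting $t=\sigma^2/\beta^2$ and integrating over $\sigma$, we write the evidence of [2] as
$$
Z(\mathbf y|l)=\frac{\Gamma(N/2)}{4\pi^{N/2}|\mathbf y|^N}\int_0^1\frac{t^{l/2-1}\,dt}{[d_l^2+t(1-d_l^2)]^{N/2}} . \tag{3}
$$
The post-data probability is ${\rm Prob}(l|\mathbf y)\propto\pi(l)Z(\mathbf y|l)$.

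The bracket in (3) lies between $\max(d_l^2,t)$ and $2\max(d_l^2,t)$. Moreover, for $0<d\le1$,
$$
\int_0^1\frac{t^{l/2-1}\,dt}{\max(d^2,t)^{N/2}}=\frac2l\,d^{-(N-l)}+\frac{2}{N-l}\left[d^{-(N-l)}-1\right].
$$
Hence, uniformly in $l$,
$$
\ln Z(\mathbf y|l)=C_N+(N-l)\ln(1/d_l)+O(N), \tag{4}
$$
where $C_N$ does not depend on $l$.

Given $l$ and $t$, the posterior mean of the curve is $(1-t)\hat y_l$. The *model average* is therefore
$$
\bar y=\sum_l{\rm Prob}(l|\mathbf y)\,(1-\tau_l)\,\hat y_l , \tag{5}
$$
where $\tau_l$ is the posterior mean of $t$ in model $l$. By (3), when $0<d_l<1$ the variable $t(1-d_l^2)/d_l^2$ has a beta-prime distribution with parameters $l/2$ and $(N-l)/2$, truncated from above. Truncation lowers the mean, so, for $N-l>2$,
$$
\tau_l\le\frac{l}{N-l-2}\,\frac{d_l^2}{1-d_l^2}. \tag{6}
$$

## 4. Least-squares residuals

For a continuous function $V$, we write $h_N\preceq V$ on a set $U$ if, for every compact $K\subset U$ and every $\varepsilon>0$, we have $|h_N|\le e^{N(V+\varepsilon)}$ on $K$ for all large $N$. All the arguments of this section also hold along subsequences of $N$.

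### 4.1. Orthogonal polynomials

The orthonormal polynomials $p_0,\dots,p_{N-1}$ of $\langle\cdot,\cdot\rangle$ satisfy $b_{n+1}p_{n+1}=zp_n-b_np_{n-1}$. At equispaced points [12],
$$
b_n^2=\frac{n^2(N^2-n^2)}{(4n^2-1)(N-1)^2}.
$$
At Chebyshev points, $b_1^2=1/2$ and $b_n^2=1/4$ for $n\ge2$. Thus $b_n\to r(s)/2$ when $n/N\to s\in(0,1)$, where $r(s)=\sqrt{1-s^2}$ in the first case and $r(s)=1$ in the second. Define
$$
g(s,z)=\ln\left|\frac{z+\sqrt{z^2-r(s)^2}}{r(s)}\right|,\qquad G(\alpha,z)=\int_0^\alpha g(s,z)\,ds, \tag{7}
$$
where the root behaves like $z$ at infinity.

The function $g(s,\cdot)$ is the Green function of the complement of $[-r(s),r(s)]$. It is continuous, non-negative, zero on that interval, and non-decreasing in $s$. For $\alpha>0$, the function $G(\alpha,\cdot)$ is harmonic outside $[-1,1]$. Its radial derivative is positive there, because ${\rm Re}\,(1-r^2/z^2)^{-1/2}>0$. Its maximum on $[-1,1]$ is $H(\alpha)=G(\alpha,1)$.

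At Chebyshev points, $H=0$. At equispaced points,
$$
H(\alpha)=\int_0^\alpha{\rm artanh}\,s\,ds=\sum_{k\ge1}\frac{\alpha^{2k}}{2k(2k-1)},\qquad \frac{\alpha^2}{2}\le H(\alpha)\le\frac{\alpha^2}{2(1-\alpha)} . \tag{8}
$$
This is the known instability exponent of least squares [9, 11].

We need the asymptotic formula
$$
N^{-1}\ln|p_k(z)|-G(k/N,z)\to0, \tag{9}
$$
which is uniform for $k/N$ bounded away from 1 and $z$ in compact subsets of $\mathbb C\setminus[-1,1]$. It belongs to the theory of varying recurrence coefficients of Kuijlaars and Van Assche [13]. For completeness, we give the short argument.

The ratio $m_n=p_{n-1}/(b_np_n)$ is the last diagonal entry of $(z-J_n)^{-1}$, where $J_n$ is the $n\times n$ Jacobi matrix, whose spectrum lies in $[-1,1]$. When $n/N\to s\in(0,1)$, the last off-diagonal entries of $J_n$ tend to $r(s)/2$. The moments of the corresponding spectral measure therefore tend to those of the semicircle law on $[-r,r]$. Hence $m_n\to2/(z+\sqrt{z^2-r^2})$ and $\ln|p_n/p_{n-1}|\to g(s,z)$, locally uniformly. These logarithms are uniformly bounded, since $|m_n|\le1/{\rm dist}(z,[-1,1])$ and $1/m_n=z-b_{n-1}^2m_{n-1}$. Summation and dominated convergence give (9).

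The zeros of $p_k$ are real, so $|p_k(x+i\eta)|$ is non-decreasing in $|\eta|$. By (9) and the continuity of $G$, if $l/N\to\alpha<1$, then
$$
\max_{k\le l}|p_k|\preceq G(\alpha,\cdot)\quad\text{on }\mathbb C . \tag{10}
$$

### 4.2. Upper bounds

The function $f$ enters the results only through
$$
R(\alpha)=\min_{z\notin D}G(\alpha,z),\qquad 0\le\alpha<1 . \tag{11}
$$
For $\alpha>0$, the minimum is attained at a vertex, by radial monotonicity. The minimisers stay in a bounded set when $\alpha$ is bounded away from 1, so $R$ is continuous.

Put $\ln\rho=\min_{z\notin D}g(0,z)>0$; thus $\rho$ is the parameter of the largest Bernstein ellipse inside which $f$ is analytic. Since $g$ is non-decreasing in $s$, the function $R$ is strictly increasing, $R(\alpha)/\alpha$ is non-decreasing, and $R(\alpha)\ge\alpha\ln\rho$. At Chebyshev points, $R(\alpha)=\alpha\ln\rho$.

For $v\notin[-1,1]$, let $h_v(x)=1/(v-x)$ and $q_k(v)=\langle p_k,h_v\rangle$. Orthogonality gives $p_k(v)q_k(v)=\langle p_k^2,h_v\rangle$, whence
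$$
|q_k(v)|\le\frac{1}{|p_k(v)|\,{\rm dist}(v,[-1,1])}. \tag{12}
$$
By the Christoffel–Darboux formula, the least-squares error of $h_v$ at $z$ is
$$
\sum_{k<l}p_k(z)\,\langle p_k,h_v(z)-h_v\rangle=b_l\,\frac{p_l(z)q_{l-1}(v)-p_{l-1}(z)q_l(v)}{v-z}.
$$
Let $\mathcal C$ be a smooth Jordan curve in $D$ surrounding $[-1,1]$. Cauchy's formula yields
$$
\frac{b_l}{2\pi i}\oint_{\mathcal C}\frac{p_l(z)q_{l-1}(v)-p_{l-1}(z)q_l(v)}{v-z}f(v)\,dv=
\begin{cases}f(z)-f_l(z),&z\text{ inside }\mathcal C,\\ -f_l(z),&z\text{ outside }\mathcal C.\end{cases} \tag{13}
$$

Now let $l/N\to\alpha\in(0,1)$, and put
$$
V=G(\alpha,\cdot)-R(\alpha),\qquad V^+=\max(V,0).
$$
For small $\varepsilon>0$, the set $\{V\le-\varepsilon\}$ is a compact subset of $D$. We can choose $\mathcal C$ to surround it, together with any other given compact subset of $D$. By (9) and (12), $|q_{l-1}|$ and $|q_l|$ are then eventually at most $e^{-N[R(\alpha)-2\varepsilon]}$ on $\mathcal C$. Inserting (10) in (13), we find that $P_N=f_l$ satisfies
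$$
f-P_N\preceq V\ \text{ on }D,\qquad P_N\preceq V^+\ \text{ on }\mathbb C. \tag{14}
$$
Near points of $D$, the second bound follows from the first. Near the other points, it follows from the second case of (13).

Taking instead the discrete norm in (13), and using $\|p_k\|=1$, we get
$$
\limsup N^{-1}\ln\|f-f_l\|\le-R(\alpha). \tag{15}
$$

### 4.3. Lower bounds

We next show that no sequence of polynomials can improve on (14). The method is that of harmonic majorants in the theory of overconvergence of Ostrowski and Walsh [14]. The decisive fact is that harmonic measure vanishes more slowly than linearly at a re-entrant corner; a related use of it is made in [15].

**Lemma.** *Let $0<\alpha<1$, and let $P_N$ be any polynomials satisfying (14). For every closed interval $I\subset[-1,1]$ of positive length,*
$$
N^{-1}\ln\max_I|f-P_N|\to\max_IV .
$$

*Proof.* The upper bound is contained in (14). Suppose that the lower bound fails. By the continuity of $V$, there are $\delta>0$ and a subinterval $I'$ of positive length on which, along a subsequence,
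$$
u_N:=N^{-1}\ln|f-P_N|-V\le-\delta .
$$

*Step 1: the gain spreads.* Let $K\subset D\setminus[-1,1]$ be compact. Take a Jordan domain $U$ containing $K\cup[-1,1]$, with $\overline U\subset D$. The function $u_N$ is subharmonic in the connected set $U\setminus[-1,1]$. It is at most $o(1)$ on the boundary, and at most $-\delta$ on $I'$, which has positive harmonic measure. By the two-constants theorem [16], $u_N\le-\delta_K<0$ on $K$ for large $N$.

*Step 2: continuation around a vertex.* Let $\zeta$ be a vertex attaining (11). Since $V(\zeta)=0$ and $\nabla V(\zeta)\ne0$, there is a conformal coordinate $w$ near $\zeta$ with $w(\zeta)=0$ and $V={\rm Re}\,w$. Take $\eta>0$ so small that the disc $|w|\le\eta$ misses $[-1,1]$ and lies inside the disc given by admissibility.

The half-disc ${\rm Re}\,w<0$ lies in $D$ and contains the end of $[0,\zeta)$. We continue $f$ from this half-disc, where $\pi/2<\arg w<3\pi/2$, to a function $\tilde f$ on the sector
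$$
S=\{0<|w|\le\eta,\ -\pi/2\le\arg w\le5\pi/2\}
$$
of the Riemann surface of $\ln w$. On $S$, define $u_N=N^{-1}\ln|\tilde f-P_N|-{\rm Re}\,w$, which is subharmonic.

On every compact subset of $S$, we have $u_N\le o(1)$. Indeed, where ${\rm Re}\,w\le-\varepsilon$ we are in the original half-disc, and the first bound in (14) applies. Where ${\rm Re}\,w\ge-\varepsilon$, the second bound and the boundedness of $\tilde f$ give $u_N\le\varepsilon+o(1)$. Here $\varepsilon>0$ is arbitrary.

*Step 3: the gain reaches the vertex.* By step 1, $u_N\le-\delta'<0$ on the arc $B=\{|w|=\eta,\ |\arg w-\pi|\le\pi/4\}$. Let $\omega$ be the harmonic measure of $B$ in $S$; it tends to zero as $w\to0$. Apply the maximum principle to $u_N+\delta'\omega$ on $S\cap\{|w|\ge\varepsilon\}$, let $N\to\infty$, and then let $\varepsilon\to0$. This gives $u_N\le-\delta'\omega+o(1)$ on compact subsets of $S$.

The map $\nu=|w|^{1/3}e^{i(\arg w+\pi/2)/3}$ takes $S$ onto an upper half-disc. There $\omega$ is positive and harmonic, and it vanishes on the diameter. By reflection and Hopf's lemma, $\omega\ge2C\,{\rm Im}\,\nu$ near zero, for some $C>0$. Therefore $\omega\ge C|w|^{1/3}$ for small $|w|$ and $0\le\arg w\le2\pi$. On the full turn $|w|=\varepsilon_0$, $0\le\arg w\le2\pi$, we obtain
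$$
N^{-1}\ln|\tilde f-P_N|\le\varepsilon_0-\delta'C\varepsilon_0^{1/3}+o(1).
$$

For small $\varepsilon_0$, the right-hand side has a negative limit. Hence $P_N$ converges uniformly on the circle $|w|=\varepsilon_0$ and, by the maximum principle, inside it. The limit is holomorphic and, by (14), equals $f$ where ${\rm Re}\,w<0$. Thus $f$ continues along $[0,\zeta]$, which contradicts $\zeta\notin D$. ∎

The lemma also shows that (15) is sharp. Suppose that $\|f-f_l\|\le e^{-N[R(\alpha)+\delta]}$ along a subsequence. Take $\alpha<\alpha'<1$ and $m=\lfloor\alpha'N\rfloor$, and write
$$
f-f_l=(f-f_m)+\sum_{k=l}^{m-1}\langle f,p_k\rangle p_k,\qquad|\langle f,p_k\rangle|\le\|f-f_l\| .
$$
On $I=[-r(\alpha'),r(\alpha')]$, both $G(\alpha',\cdot)$ and $G(\alpha,\cdot)$ vanish. By (10) and (14),
$$
f-f_l\preceq-\min\{R(\alpha'),R(\alpha)+\delta\}\quad\text{on }I.
$$
This exponent is smaller than $-R(\alpha)$, which contradicts the lemma. Consequently, whenever $l/N\to\alpha\in(0,1)$,
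$$
N^{-1}\ln\|f-f_l\|\to-R(\alpha),\qquad N^{-1}\ln\|f-f_l\|_\infty\to E(\alpha):=H(\alpha)-R(\alpha). \tag{16}
$$
The first limit also holds for $\alpha=0$, because the residual is bounded and non-increasing in $l$, and $R(0^+)=0$.

For comparison, multiplying the best approximation error by the condition number [10] gives only the upper exponent $H(\alpha)-\alpha\ln\rho$. At equispaced points, this is strictly larger than $E(\alpha)$.

## 5. Model selection

### 5.1. Model probability

Let $\kappa<\infty$. The variable $\langle y,p_{N-1}\rangle$ is Gaussian with standard deviation $\sigma_0N^{-1/2}$, so its modulus is below $\sigma_0N^{-3}$ with probability at most $N^{-5/2}$. The probability that $\|\xi\|>2$ is exponentially small. By the Borel–Cantelli lemma, almost surely neither event occurs for large $N$. We work on this event from now on. For all the models,
$$
\max\{\|f-f_l\|-2\sigma_0,\ \sigma_0N^{-3}\}\le\|y-\hat y_l\|\le\|f-f_l\|+2\sigma_0 .
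$$

In addition, $\|y\|$ has a positive limit. By (16), for every $\kappa\le\infty$,
$$
N^{-1}\ln(1/d_l)=\min\{R(l/N),\kappa\}+o(1). \tag{17}
$$
This is uniform in $l\le\theta N$, because it holds along every subsequence on which $l/N$ converges. Define
$$
\Phi(\alpha)=(1-\alpha)\min\{R(\alpha),\kappa\}-\gamma\alpha^2, \tag{18}
$$
and let $\mathcal A$ be the compact set of its maximisers in $[0,\theta]$. Combining (2), (4) and (17), we obtain the following result.

**Theorem 1.** *For admissible $f$, data (1) and prior (2), almost surely and uniformly in $l$,*
$$
N^{-2}\ln{\rm Prob}(l|\mathbf y)=\Phi(l/N)-\max_{[0,\theta]}\Phi+o(1).
$$
*In particular, the posterior distribution of $l/N$ concentrates on $\mathcal A$, and ${\rm dist}(\hat l/N,\mathcal A)\to0$.*

With exact data and $\gamma=0$, we have $\Phi(\alpha)=\alpha(1-\alpha)\,R(\alpha)/\alpha$. At Chebyshev points, the last factor is constant, so $\hat l/N\to1/2$ for every admissible $f$. At equispaced points it is non-decreasing, so $\mathcal A\subset[1/2,\theta]$.

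The function $\Phi$ is unchanged if the model probabilities are multiplied by factors $e^{o(N^2)}$, as with geometric or Poisson priors. It is also unchanged if the mean is removed from the data, as in [2], since this multiplies every $d_l$ by a factor with a finite positive limit.

### 5.2. Error of the fitted curve

Since $R(\alpha)\ge\alpha\ln\rho$, the function $\Phi$ is positive for small $\alpha>0$. It is strictly decreasing where $R>\kappa$. Hence
$$
\alpha>0,\qquad\Phi(\alpha)>0,\qquad R(\alpha)\le\kappa\qquad\text{for all }\alpha\in\mathcal A . \tag{19}
$$

Let $l/N\to\alpha\in\mathcal A$. By (10) and (19),
$$
\hat y_l-f_l=\sigma_0\sum_{k<l}\langle\xi,p_k\rangle p_k\preceq V\quad\text{on }\mathbb C.
$$
Thus $\hat y_l$ satisfies (14), and the lemma gives $N^{-1}\ln\|f-\hat y_l\|_\infty\to E(\alpha)$. By (6) and (17), $\tau_l\hat y_l\preceq V^+-2R(\alpha)\le V$. So $(1-\tau_l)\hat y_l$ satisfies (14) as well.

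As regards the average (5), theorem 1 provides a sequence $\varepsilon_N\to0$ such that the models with ${\rm dist}(l/N,\mathcal A)>\varepsilon_N$ have total probability at most $\exp(-N^{3/2})$. Their contribution is negligible, because all the $\hat y_l$ are bounded by $e^{O(N)}$ on compact sets.

The preceding bounds apply to every convergent sequence $l/N$ chosen among the remaining models. Hence the error exponent of $\bar y$ is at most $\max_{\mathcal A}E$. If $\mathcal A$ is a single point, the bounds (14) hold uniformly over these models, and so they hold for $\bar y$. The lemma then excludes any exponential gain from cancellation in the average. We have proved:

**Theorem 2.** *Under the assumptions of theorem 1, almost surely,*
$$
\min_{\mathcal A}E\le\liminf\frac{\ln\|f-\hat y_{\hat l}\|_\infty}{N}\le\limsup\frac{\ln\|f-\hat y_{\hat l}\|_\infty}{N}\le\max_{\mathcal A}E .
$$
*The upper bound also holds for $\bar y$. If $\mathcal A=\{\alpha\}$, the uniform errors of $\hat y_{\hat l}$ and $\bar y$ are both $e^{N[E(\alpha)+o(1)]}$.*

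At Chebyshev points $E<0$, so both curves always converge. With exact data and $\gamma=0$, their error is $\rho^{-N/2+o(N)}$.

At equispaced points, $g(s,\zeta)<g(s,1)$ holds exactly when $\zeta$ is inside the ellipse with semi-axes $1$ and $s$. These ellipses increase with $s$. Therefore, once $H(\alpha)-G(\alpha,\zeta)$ is positive, it stays positive as $\alpha$ increases. With exact data and $\gamma=0$, the most probable polynomial thus diverges exponentially whenever some vertex satisfies
$$
G(1/2,\zeta)<H(1/2). \tag{20}
$$

### 5.3. Pre-data distribution of the degree

We now ask how large $\gamma$ must be to prevent divergence at equispaced points. If $\gamma\ge1/2$ and $\alpha\in\mathcal A$, then (19) and (8) give
$$
R(\alpha)>\frac{\gamma\alpha^2}{1-\alpha}\ge\frac{\alpha^2}{2(1-\alpha)}\ge H(\alpha).
$$
Hence $\max_{\mathcal A}E<0$.

Conversely, let $\gamma<1/2$. By (8), $(1-\alpha)H(\alpha)-\gamma\alpha^2$ is positive for some small $\alpha>0$. By continuity, there is a real $x_*\in(0,1)$, close to 1, such that
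$$
\Phi_*(\alpha)=(1-\alpha)G(\alpha,x_*)-\gamma\alpha^2
$$
has a positive maximum on $[0,\theta]$. Its maximisers form a compact subset of $(0,\theta]$. On that set $G(\alpha,x_*)<H(\alpha)$, because $g(s,x_*)<g(s,1)$ for $s>0$.

Take exact data from $f(x)=1/[(x-x_*)^2+c^2]$, for which $R(\alpha)=G(\alpha,x_*+ic)$. As $c\to0^+$, we have $R\to G(\cdot,x_*)$ and $\Phi\to\Phi_*$, uniformly on $[0,\theta]$. So $\mathcal A$ eventually lies in any given neighbourhood of the maximisers of $\Phi_*$. For small $c$, therefore, $\min_{\mathcal A}E>0$. Theorem 2 now gives:

**Theorem 3.** *Let the sampling points be equispaced and let the prior be (2).*

*(a) If $\gamma\ge1/2$, then, for every admissible $f$ and every $0<\kappa\le\infty$, both $\hat y_{\hat l}$ and $\bar y$ converge to $f$ uniformly and exponentially fast, almost surely.*

*(b) If $0\le\gamma<1/2$, there is a rational function with two non-real poles for which, given exact data, $\|f-\hat y_{\hat l}\|_\infty$ grows exponentially.*

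## 6. Runge's function

Let $f(x)=1/(1+x^2/c^2)$, with $c>0$, be sampled at equispaced points. The vertices are $\pm ic$. Writing $g(s)=g(s,ic)={\rm arsinh}\big(c/\sqrt{1-s^2}\big)$ and integrating by parts, we find
$$
R(\alpha)=\alpha g(\alpha)+c\arcsin\frac{\alpha}{\sqrt{1+c^2}}-{\rm artanh}\frac{\alpha c}{\sqrt{1+c^2-\alpha^2}} . \tag{21}
$$

Consider first exact data and $\gamma=0$. Since $g'=s\tanh g/(1-s^2)$,
$$
\Phi''(\alpha)=\frac{\alpha}{1+\alpha}\tanh g(\alpha)-2g(\alpha)<0 .
$$
We have $\Phi'(1/2)>0$, because $g$ increases. We have $\Phi'(3/5)<0$, because $g(3/5)\le\frac54g(0)$ and $R(3/5)\ge\frac35g(0)$. Thus $\mathcal A=\{\alpha_*\}$, where $\alpha_*=\alpha_*(c)\in(1/2,3/5)$ is the unique root of
$$
\int_0^{\alpha}\frac{g(s)}{g(\alpha)}\,ds=1-\alpha. \tag{22}
$$

The quantity $c\,\partial_c\ln g=(\tanh g)/g$ decreases with $g$, so the integrand in (22) increases with $c$. Hence $\alpha_*(c)$ is decreasing; it is continuous by the implicit function theorem. Furthermore,
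$$
E(\alpha)=\int_0^\alpha\left[{\rm arsinh}\frac{s}{\sqrt{1-s^2}}-{\rm arsinh}\frac{c}{\sqrt{1-s^2}}\right]ds . \tag{23}
$$
This decreases in $\alpha$ for $\alpha<c$, increases for $\alpha>c$, and is strictly decreasing in $c$. If $E(\alpha_*)\ge0$ for some $c$, then $\alpha_*>c$, and it follows that $E(\alpha_*)>0$ for every smaller $c$.

For $c\ge3/5$, (23) gives $E(\alpha_*)<0$. For $c=1/5$,
$$
R(1/2)\le c\arcsin(1/2)=\pi/30<1/8\le H(1/2),
$$
so (20) holds and $E(\alpha_*)>0$. We conclude:

**Theorem 4.** *There is a number $c_0\in(1/5,3/5)$ with the following property. Given exact equispaced samples of $1/(1+x^2/c^2)$ and the prior (2) with $\gamma=0$, the uniform errors of $\hat y_{\hat l}$ and $\bar y$ decay exponentially if $c>c_0$ and grow exponentially if $c<c_0$. In particular, both curves diverge for $1/(1+25x^2)$.*

Solving (21)–(23) numerically gives $c_0\approx0.267$. The classical threshold for interpolation is $c\approx0.526$.

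When noise is present and $\gamma=0$, the unique maximiser of (18) is $\alpha_*$ if $\kappa\ge R(\alpha_*)$, and $R^{-1}(\kappa)$ otherwise. By (23), both curves converge when $\kappa$ is small enough. For $\gamma>0$, the maximiser is unique by strict concavity. The table gives rounded values of these formulae for $1/(1+25x^2)$; they are not simulation results.

| $\gamma$ | noise exponent $\kappa$ | $\lim\hat l/N$ | error exponent $E$ |
|---|---|---|---|
| 0 | 0.040 | 0.200 | −0.020 |
| 0 | 0.081 | 0.397 | 0.000 |
| 0 | ≥ 0.111, or exact data | 0.527 | +0.036 |
| 1/2 | ≥ 0.029, or exact data | 0.143 | −0.018 |

The first row attains the minimum of $E$, at $\alpha=c$. More accurate data raise the selected degree and eventually turn convergence into divergence. The prior $e^{-l^2/2}$ recovers about nine tenths of the best exponent, with no knowledge of the poles or of the noise level.

## 7. Conclusions

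For nearly exact samples of an analytic function with isolated singularities, the evidence is governed by the product of the logarithmic accuracy of the fit and the number of residual degrees of freedom. With exact data and equiprobable models, at least half of the degrees of freedom are asymptotically spent on coefficients. This is harmless at Chebyshev points. At equispaced points it can cause exponential divergence, which neither model averaging nor a geometric or Poisson prior on the degree removes. The prior $e^{-l^2/2}$ removes it for every admissible function, and the constant $1/2$ cannot be lowered.

These results are asymptotic. They do not cover a fixed noise level, entire functions, or functions with a natural boundary.

## References

[1] Gull S F 1988 Bayesian inductive inference and maximum entropy, in *Maximum-Entropy and Bayesian Methods in Science and Engineering* vol 1 (Dordrecht: Kluwer) 53–74

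[2] Mana G, Giuliano Albo P A and Lago S 2013 Bayesian estimate of the degree of a polynomial given a noisy data sample, arXiv:1307.4602

[3] Liang F, Paulo R, Molina G, Clyde M A and Berger J O 2008 Mixtures of $g$ priors for Bayesian variable selection *J. Am. Stat. Assoc.* **103** 410–23

[4] Taylor-Rodriguez D and Ghosh S K 2015 On the estimation of the order of smoothness of the regression function, arXiv:1510.02967

[5] Ranftl S, Rolf M, Holzapfel G A and Kuhl E 2026 Uncertainty quantification in mechanics: a unified Bayesian perspective, arXiv:2607.18734

[6] Riha A E, Lindgren L, Kohns D, Bürkner P-C and Vehtari A 2026 To select or not to select: predictively consistent priors instead of model selection, arXiv:2606.22850

[7] Boyd J P and Xu F 2009 Divergence (Runge phenomenon) for least-squares polynomial approximation on an equispaced grid and Mock–Chebyshev subset interpolation *Appl. Math. Comput.* **210** 158–68

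[8] Rakhmanov E A 2007 Bounds for polynomials with a unit discrete norm *Ann. Math.* **165** 55–88

[9] Platte R B, Trefethen L N and Kuijlaars A B J 2011 Impossibility of fast stable approximation of analytic functions from equispaced samples *SIAM Rev.* **53** 308–18

[10] Adcock B, Platte R B and Shadrin A 2016 Optimal sampling rates for approximating analytic functions from pointwise samples, arXiv:1610.04769

[11] Huybrechs D and Trefethen L N 2022 AAA interpolation of equispaced data, arXiv:2207.11807

[12] Gautschi W 2004 *Orthogonal Polynomials: Computation and Approximation* (Oxford University Press)

[13] Kuijlaars A B J and Van Assche W 1999 The asymptotic zero distribution of orthogonal polynomials with varying recurrence coefficients *J. Approx. Theory* **99** 167–97

[14] Walsh J L 1946 Overconvergence, degree of convergence, and zeros of sequences of analytic functions *Duke Math. J.* **13** 195–234

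[15] Saff E B and Stylianopoulos N 2014 On the zeros of asymptotically extremal polynomial sequences in the plane, arXiv:1409.0726

[16] Ransford T 1995 *Potential Theory in the Complex Plane* (Cambridge University Press)
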